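\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rbb{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\dist{\mathrm{dist}}
\def\tr{\mathrm{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Polynomial-Time Linear Regression with Small Latent Bias\\ under Heavy Heterogeneous Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density-power score with an enlarged location-scale model has a small bias under heterogeneous contamination, but it is not convex. We show that this accuracy is attainable in polynomial time for linear regression with arbitrary bounded covariates. Suppose that, at every covariate, the response is an inlier with probability at least a fixed $\alpha>0$. Suppose also that the inlier noise is normal with standard deviation at most a known $\sigma$, and that the overlap of the outliers with the target is at most $\varepsilon$. Our estimator reports at most $\lfloor1/\alpha\rfloor$ values at each covariate. Their mean squared distance to the regression function, in units of $\sigma^2$ and truncated at one, is of order $d^k/n+\varepsilon^2$ up to logarithmic factors. The exponent $k$ is large, but does not depend on the dimension, the design or the accuracy. If $\alpha>1/2$, or if the outliers everywhere score less than the inliers by a fixed margin, we obtain a single coefficient vector and an estimator of the contamination ratio. For arbitrary outliers, we match the score of the target within any fixed tolerance, with an exponent that depends on the tolerance. The method applies to general smooth redescending losses.
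\end{abstract}

\section{Introduction}
In regression data, the reliability of a response often varies with the covariate, and in some regions most responses may be wrong. An estimator should ideally ignore the observations that lie far from the regression function, however many there are. Bounded losses have this property, but they lead to non-convex optimization.

The density-power score of Basu et al.~\cite{basu} and the gamma-score of Fujisawa and Eguchi~\cite{fe} are leading examples. The bias of the latter, called the latent bias, is governed by the overlap between the outliers and the target rather than by the contamination ratio. Kanamori and Fujisawa~\cite{kf} combined the density-power score with an enlarged model, that is, a density multiplied by a free constant. They showed that, for location-scale regression with small overlap, this approximately identifies the regression function and the expected contamination ratio, even when the ratio depends on the covariate; see also \cite{kaf}. They optimized the score from multiple starting points, observed that the relaxation of \cite{yu} is not directly applicable, and left the design of algorithms open. The same obstacle arises for other redescending estimators, where a local theory is available \cite{loh}, and in modal regression \cite{yl,cgtw}.

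Existing polynomial-time methods cover parts of this problem. For arbitrary designs and a contamination probability $\eta<1/2$, Chen et al.~\cite{ckmy} obtain an error of order $\sigma\eta\sqrt{\log(1/\eta)}$. This is nearly optimal for arbitrary outliers, but it stays at the noise level under heavy contamination. Diakonikolas, Park and Tzamos~\cite{dpt} obtain exact recovery for $\eta<1/2$ without noise. The rates and computational barriers for Gaussian designs are studied in \cite{dgkpx}. List-decodable regression \cite{kkk,ry,bkrtv} allows a majority of outliers and corrupted covariates, but needs a certifiably anti-concentrated design, and its error bounds do not fall below the noise level. Consistency with a majority of outliers is known when the corruption is additive and independent of the covariate \cite{dns}.

In this paper, we bring the error below the noise level in polynomial time, with no distributional assumption on the covariates. We require a known positive lower bound $\alpha$ on the inlier probability at every covariate, a known working scale $\sigma$, and a known bound on the coefficient vector. The range of the regression function enters only through its logarithm. The main result, Theorem~\ref{thm:main}, concerns any linear function that is close, at every covariate, to a nondegenerate and well-isolated peak of the conditional score. Such a function is tracked by lists of at most $\lfloor1/\alpha\rfloor$ values, with a truncated mean squared error of order $d^k\log n/n$ plus the squared distance to the peak. The exponent $k$ does not grow as the error decreases. If the peak is the highest one by a fixed margin, or if $\alpha>1/2$, the output is a single vector. Theorem~\ref{thm:score} drops the condition on the peaks, and matches the score of the target within any fixed tolerance. Theorem~\ref{thm:contam} applies the main result to the model of \cite{kf}. The exponents are far too large for practical use; our concern is whether polynomial time is possible at all.

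We use moment relaxations \cite{lasserre}, online learning with a logarithmic barrier \cite{ahr}, and the classical theory of quadrature \cite{akhiezer}. Concentrating a scalar variable by a polynomial reweighting is an idea we take from \cite{bks}. Approximating a non-convex loss by a polynomial, as in \cite{sss}, needs a degree that grows with the signal-to-noise ratio. Our main technical step removes this dependence by building the polynomials from the positions of quadrature nodes.

Section~\ref{sec:score} reviews the score and states our conditions. Section~\ref{sec:est} presents the estimator and its properties. Section~\ref{sec:contam} treats heterogeneous contamination, and Section~\ref{sec:conc} concludes. All proofs are given in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf{1}[\cdot]$ for the indicator function, and $\dist(u,A)=\min_{a\in A}|u-a|$. The letters $C$ and $c_*$ denote positive constants that may change from line to line. They never depend on $n$, $d$, $R$, $\sigma$ or $\varepsilon$.

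\section{Scoring Rules for Regression}
\label{sec:score}

\subsection{Density-power score with enlarged models}
Let $s$ be a symmetric unimodal density, let $\gamma>0$, and put $\rho(u)=(s(u)/s(0))^\gamma$. The enlarged location-scale model with regression function $a(x)$ is $c\,\sigma^{-1}s((y-a(x))/\sigma)$, where $0<c\le1$. Its conditional density-power score \cite{kf} equals
\begin{align}
\label{eq:score}
S_{\mathrm{power}}(c,a,\sigma)=\frac{\gamma c^{1+\gamma}}{\sigma^{\gamma}}\int s^{1+\gamma}
-\frac{(1+\gamma)c^\gamma s(0)^\gamma}{\sigma^{\gamma}}\,\E\,\rho\Big(\frac{y-a(x)}{\sigma}\Big).
\end{align}
The parameters $c$ and $\sigma$ are scalars. The difficult part is the maximization of the last expectation over the regression function.

We allow any even function $\rho$ that is non-increasing on $[0,\infty)$, with $\rho(0)=1$ and $\rho(\infty)=0$. We assume that $|\rho'|$, $|\rho''|$ and the Lipschitz constant of $\rho''$ are bounded by some $B\ge1$. Examples are $\exp(-\gamma u^2/2)$, which comes from the normal model, the Geman--McClure kernel $1/(1+u^2)$, and the biweight kernel $(1-u^2)_+^3$.

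\subsection{Conditions on the observations}
The observations are $(x_i,y_i)\in\Rbb^d\times\Rbb$, $i=1,\ldots,n$. The covariate $x_i$ may be fixed, or random and dependent on the earlier observations in any way. We assume $\|x_i\|\le R$ for some $R\ge\sigma$. The target is a fixed vector $\beta$ with $\|\beta\|\le1$; any other known bound is reduced to this one by rescaling. Let $\Pr_i$ and $\E_i$ refer to the conditional law of $y_i$ given $x_i$ and the past. The conditional score is
\begin{align*}
m_i(t)=\E_i\,\rho\big((y_i-t)/\sigma\big).
\end{align*}
We use the following conditions, with $\alpha,\kappa\in(0,1]$, $W\ge1$ and $\varepsilon\ge0$. Each is required to hold almost surely for all $i$.
\begin{description}
\item[(S) Support.] $\Pr_i(|y_i-\beta^Tx_i|\le W\sigma)\ge\alpha$.
\item[(P) Local peak.] There is $t_i$ with $|t_i-\beta^Tx_i|\le\varepsilon\sigma$ such that
\begin{align}
\label{eq:peak}
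m_i(t)\le m_i(t_i)-\kappa\min\{(t-t_i)^2/\sigma^2,1\}
\end{align}
whenever $|t-t_i|\le(2W+5)\sigma$.
\item[(G) Global peak.] Condition (P) holds with \eqref{eq:peak} valid for all $t\in\Rbb$.
\end{description}
Under (S) and (P), the conditional score may have other peaks that are much higher than the one at $t_i$. These may vary arbitrarily with $x_i$. The algorithm is given $\alpha,W,\kappa,\rho$ and $\sigma$, but not $\varepsilon$.

\section{Robust Estimation using Moment Functionals}
\label{sec:est}
In Sections~\ref{subsec:model} and \ref{subsec:nodes}, and in all proofs, we divide $x_i$ and $y_i$ by $\sigma$, so that $\sigma=1\le R$.

\subsection{A further enlargement of the model}
\label{subsec:model}
Fix an integer $k$. Let $v(b)$ be the vector of the $D=\binom{d+k}{k}$ monomials in $b\in\Rbb^d$ of degree at most $k$. Consider linear functionals $M$ on the polynomials in $b$ of degree at most $2k$, and identify $M$ with the matrix $M(vv^T)$. We replace the parameter space by the compact convex set
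\begin{align*}
\mathcal{K}=\{M\mid M(1)=1,\ M\succeq0,\ \tr M\le k+1\}.
\end{align*}
It contains the moment functional of every distribution on the unit ball. In particular, it contains the evaluation at $\beta$ and a positive definite element.

Let $U$ be uniform on $[-1,1]$, and let $0<\tau\le1$. At a covariate $x$, the functional $M$ induces the functional
\begin{align*}
\mu_{M,x}(G)=M\big(b\mapsto\E_U\,G(b^Tx+\tau U)\big)
\end{align*}
on univariate polynomials $G$ of degree at most $2k$. For $\mu=\mu_{M,x}$, define the norm
\begin{align*}
\|G\|_\mu=\min\{\mu(G^+)+\mu(G^-)\mid G=G^+-G^-,\ G^\pm\ge0,\ \deg G^\pm\le2k\}.
\end{align*}

The observations are processed one at a time. In round $i$ we compute
\begin{align}
\label{eq:update}
M_i=\mathop{\mathrm{argmin}}_{M\in\mathcal{K}}\Big\{\eta\sum_{j<i}\mu_{M,x_j}(G_j)-\log\det M\Big\},
\end{align}
where $\eta>0$, and put $\mu_i=\mu_{M_i,x_i}$. A prediction is made from $\mu_i$. Then a polynomial $G_i$ of degree at most $2k$ is built from $\mu_i$ and $y_i$.

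\begin{lemma}
\label{lem:regret}
For $M\in\mathcal{K}$ and $\|x\|\le R$, we have $\mu_{M,x}(f^2)>0$ for every non-zero $f$ of degree at most $k$. If $\eta\|G_i\|_{\mu_i}\le1/2$ for all $i$, then
\begin{align*}
\sum_{i=1}^n\big\{\mu_i(G_i)-\E_U\,G_i(\beta^Tx_i+\tau U)\big\}
\le\eta\sum_{i=1}^n\|G_i\|_{\mu_i}^2+\frac{Cd^k}{\eta}\log\frac{2nR}{\tau},
\end{align*}
where $C$ depends only on $k$.
\end{lemma}

Thus we seek polynomials that are large under $\mu_i$ and, in expectation over $y_i$, small near $\beta^Tx_i$.

\subsection{Quadrature nodes}
\label{subsec:nodes}
We consider one round and drop its index. Although $M$ need not come from a distribution, $\mu$ does. By Lemma~\ref{lem:regret} and Gauss quadrature \cite[Chap.~1]{akhiezer}, there are distinct real \emph{nodes} $z_0,\ldots,z_k$ and weights $\lambda_j>0$ with
\begin{align*}
\mu(G)=\sum_{j=0}^k\lambda_jG(z_j),\qquad\deg G\le2k.
\end{align*}
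They are obtained from a Jacobi matrix of size $k+1$, after the moment of order $2k+1$ is set to zero. Put
\begin{align*}
P(u)=\prod_j(u-z_j),\qquad e_j(u)=\frac{P(u)}{\sqrt{\lambda_j}\,P'(z_j)(u-z_j)},\qquad\chi_j=\sqrt{\lambda_j}\,|P'(z_j)|.
\end{align*}
The polynomials $e_j$ are orthonormal with respect to $\mu$.

The next lemma deals with nodes that are far apart. It is essential that its constants do not depend on $k$.

\begin{lemma}
\label{lem:spread}
There are $N_0$, $W_0$ and $C$, depending only on $\alpha$ and $W$, with the following property. Call the nodes \emph{spread} if $N_0$ of them have mutual distances greater than $W_0$. In that case one can construct from $\mu$ and $y$ a polynomial $G$ with $\mu(G)\ge1$ and $\|G\|_\mu\le C$. Under (S), it satisfies $\E_yG(u)\le0$ whenever $|u-\beta^Tx|\le1$.
\end{lemma}

If the nodes are not spread, they are covered by $N_0$ intervals of length $W_0$. For any $h\in(0,1]$ they are then covered by
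\begin{align}
\label{eq:N}
N=N_0\lceil4W_0/h\rceil
\end{align}
intervals of length $h/4$. The distances between these intervals may be arbitrarily large. We call the node $z_j$ \emph{sharp} if, for some $l\ne j$,
\begin{align}
\label{eq:sharp}
|z_l-z_j|\le h\qquad\text{or}\qquad(1+|z_l-z_j|)\chi_l\le h\chi_j.
\end{align}
The following lemma shows that a sharp node can be isolated by a polynomial, and that the other nodes have negligible weight.

\begin{lemma}
\label{lem:nodes}
Suppose that the nodes are covered by $N$ intervals of length $h/4$.
\begin{enumerate}
\item For every $t\in\Rbb$ and integer $\nu\ge1$, there is a polynomial $Q_t$ of degree at most $\nu3^N$ with $Q_t(t)=1$ and $|Q_t(z)|\le1$ at every node $z$. At the nodes with $|z-t|>h$, it satisfies $|Q_t(z)|\le(h/(2|z-t|))^\nu$.
\item For every sharp node $z$, there are polynomials $f_z$ and $\bar f_z$ of degree at most $k$ such that $\mu(f_z^2)=\mu(\bar f_z^2)=1$ and
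\begin{align*}
\min\{1,|u-z|\}\,|f_z(u)|\le h\,|\bar f_z(u)|,\qquad u\in\Rbb.
\end{align*}
\item Let $r$ and $K$ be positive integers, and let $0<\delta\le1$. Let $A$ be a non-empty set of at most $r$ points such that every sharp node is within distance $1$ of $A$. If $k\ge k_0(N,h,r,K,\delta)$, then
\begin{align*}
\sum_{z_j\ \mathrm{not\ sharp}}\lambda_j(1+\dist(z_j,A))^K\le\delta\sum_{z_j\ \mathrm{sharp}}\lambda_j\,\dist(z_j,A)^2.
\end{align*}
\end{enumerate}
\end{lemma}

We now describe a round. Let $r=\lfloor1/\alpha\rfloor$. Let $\Omega=2W+4$, or $\Omega=\infty$ if (G) is assumed. The small constants $\delta$ and $h$ are fixed in Appendix~\ref{app:main}. We take the first of the following cases that applies.
\begin{enumerate}
\item The nodes are spread.
\item Two sharp nodes have a distance greater than $\delta$ and at most $\Omega$.
\item There are $r+1$ sharp nodes with mutual distances greater than $\Omega$.
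\item Otherwise, the sharp nodes form at most $r$ groups of diameter at most $\delta$, separated by more than $\Omega$. We output the set $A$ of the $\lambda$-weighted means of the groups.
\end{enumerate}
A round in Case 4 is called \emph{predictive}. If $\Omega=\infty$, it has just one group. The other rounds are called \emph{corrective}, and in them we output $A=\{0\}$. The case and the output are determined before $y$ is seen.

\begin{lemma}
\label{lem:round}
There are positive constants $k,\delta,h,\varepsilon_0,c_*,C$, depending only on $\alpha,W,\kappa$ and $\rho$, and a construction of $G$ from $\mu$ and $y$, such that $\|G\|_\mu\le C$ and $\mu(G)\ge c_*\|G\|_\mu^2$. Suppose that (S) and (P) hold, and also (G) if $\Omega=\infty$. Let $\varepsilon,\tau\le\varepsilon_0$ and $|u-\beta^Tx|\le\tau$. Then
\begin{align*}
&\mu(G)\ge c_*\quad\text{and}\quad\E_yG(u)\le0&&\text{in a corrective round},\\
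&\E_yG(u)\le-\tfrac{\kappa}{4}\,\dist(u,A)^2+C(\varepsilon+\tau)^2&&\text{in a predictive round}.
\end{align*}
\end{lemma}

\subsection{Theoretical properties of the estimator}
We return to a general $\sigma$, and write
\begin{align*}
\Delta_n=\frac{d^k\log(2nR/\sigma)}{n}.
\end{align*}
By \emph{polynomial time} we mean a number of real arithmetic operations that is polynomial in $n$, $d^k$ and $\log(2R/\sigma)$. Evaluations of $\rho$ and $\rho'$, draws of scalar random variables, and eigenvalue problems of constant size count as single operations. The convex problem \eqref{eq:update} only has to be solved approximately; see Appendix~\ref{app:regret}.

\begin{theorem}
\label{thm:main}
Suppose (S) and (P). There are $k$ and $C$, depending only on $\alpha,W,\kappa$ and $\rho$, such that the above procedure runs in polynomial time, and its outputs $A_i$ satisfy $|A_i|\le\lfloor1/\alpha\rfloor$ and
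\begin{align}
\label{eq:list}
\frac1n\sum_{i=1}^n\E\min\Big\{\frac{\dist(\beta^Tx_i,A_i)^2}{\sigma^2},1\Big\}\le C(\Delta_n+\varepsilon^2).
\end{align}
If $\alpha>1/2$, or if (G) is assumed, then every $A_i$ is a single point, and one can compute in polynomial time a vector $\widehat\beta$ with
\begin{align}
\label{eq:vector}
\frac1n\sum_{i=1}^n\E\min\Big\{\frac{((\widehat\beta-\beta)^Tx_i)^2}{\sigma^2},1\Big\}\le C(\Delta_n+\varepsilon^2).
\end{align}
\end{theorem}

\begin{remark}
Some truncation is needed for arbitrary designs, because a direction may be observed only once and the response may be an outlier. For i.i.d.\ observations, the functional $M_i$ of a uniformly chosen round gives the bound \eqref{eq:list} at a new covariate. In the first part of the theorem the lists consist of values, not of vectors. Indeed, fitting two regression vectors to an arbitrary design is NP-hard even without noise \cite{ycs}.
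\end{remark}

For regular designs, the factor $d^k$ affects only the required sample size. The leading term of the error is then the one for uncontaminated data.

\begin{theorem}
\label{thm:clean}
Suppose the conditions for \eqref{eq:vector}. Let the observations be i.i.d., with $\E(b^Tx)^2\ge1/L$ and $\E(b^Tx)^4\le L$ for all unit vectors $b$, where $L$ is known. There is $C$, depending also on $L$, such that if $\Delta_n\le1/C$ and $\varepsilon\le1/C$, a polynomial-time estimator $\widetilde\beta$ satisfies
\begin{align*}
\|\widetilde\beta-\beta\|^2\le C\sigma^2\Big(\frac dn+\varepsilon^2\Big)
\end{align*}
with probability at least $0.99$.
\end{theorem}

Without (P), the target need not be close to a peak. Its score can nevertheless be matched.

\begin{theorem}
\label{thm:score}
Let $0<\xi\le1$. There are $k$ and $C$, depending only on $\alpha,W,\rho$ and $\xi$, and a randomized polynomial-time algorithm that outputs a number $a_i$ before seeing $y_i$, such that
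\begin{align*}
\frac1n\sum_{i=1}^n\E\,\rho\Big(\frac{y_i-a_i}{\sigma}\Big)\ge\frac1n\sum_{i=1}^n\E\,\rho\Big(\frac{y_i-\beta^Tx_i}{\sigma}\Big)-\xi-C\Delta_n
\end{align*}
for every $\beta$ in the unit ball that satisfies (S).
\end{theorem}

For i.i.d.\ observations, a uniformly chosen round defines a random, generally non-linear, regression function $\widehat a$. By \eqref{eq:score}, for every $c\in(0,1]$, the expectation of $S_{\mathrm{power}}(c,\widehat a,\sigma)$ exceeds the score of $\beta$ by at most $(1+\gamma)(s(0)/\sigma)^\gamma(\xi+C\Delta_n)$.

\section{Heterogeneous Contamination}
\label{sec:contam}
Let $\phi$ be the standard normal density, and let $\rho(u)=\exp(-\gamma u^2/2)$. Following \cite{kf}, suppose that $y_i$ has the conditional density $p(y|x_i)$, where
\begin{align}
\label{eq:model}
p(y|x)=c_0(x)\frac1{\sigma_0}\phi\Big(\frac{y-\beta^Tx}{\sigma_0}\Big)+(1-c_0(x))\,w(y|x).
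\end{align}
The functions $c_0$ and $w$ are unknown, and no smoothness is assumed. The unknown noise level $\sigma_0$ is at most the working scale $\sigma$. The outliers contribute
\begin{align*}
\varepsilon_x(t)=(1-c_0(x))\int\rho\Big(\frac{y-t}{\sigma}\Big)w(y|x)\,dy
\end{align*}
to the conditional score at $t$. Up to normalization and the factor $1-c_0(x)$, this is the overlap that \cite{kf} assumes to be small near the target. The inliers contribute $c_0(x)\varpi$ at $t=\beta^Tx$, where $\varpi=(1+\gamma\sigma_0^2/\sigma^2)^{-1/2}$. The average contamination ratio is $1-\bar c$, with $\bar c=\frac1n\sum_ic_0(x_i)$.

\begin{theorem}
\label{thm:contam}
In the model \eqref{eq:model}, suppose that $c_0(x)\ge\alpha$ and $\varepsilon_x(\beta^Tx)\le\varepsilon$ for all $x$, where $0<\varepsilon\le1/2$. Put $\bar\varepsilon=\varepsilon\sqrt{\log(1/\varepsilon)}$.
\begin{enumerate}
\item In polynomial time, one obtains lists of at most $\lfloor1/\alpha\rfloor$ values that satisfy \eqref{eq:list} with $\bar\varepsilon$ in place of $\varepsilon$. The constants $k$ and $C$ depend only on $\alpha$ and $\gamma$.
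\item Suppose in addition that $\alpha>1/2$, or that for a known $\kappa_0>0$,
\begin{align}
\label{eq:dom}
\varepsilon_x(t)\le c_0(x)\varpi-\kappa_0\qquad\text{for all }x\text{ and }t.
\end{align}
In the latter case the constants depend also on $\kappa_0$. Then \eqref{eq:vector} holds with $\bar\varepsilon$ in place of $\varepsilon$, and so does Theorem~\ref{thm:clean} under its additional assumptions. Moreover, polynomial-time estimators $\widehat c$ and $\widehat\sigma$ satisfy
\begin{align*}
\E|\widehat c-\bar c|+\frac{\E|\widehat\sigma^2-\sigma_0^2|}{\sigma^2}\le C\Big(\frac1{\sqrt n}+\Delta_n+\varepsilon\Big).
\end{align*}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:dom} allows a large majority of outliers. For example, it holds for every $\alpha>0$ when $\sigma\sup w(y|x)$ is below a constant depending on $\alpha$ and $\gamma$. Without such a condition, the list size cannot be reduced. In an equal mixture of $\lfloor1/\alpha\rfloor$ distant regression functions, every component is a valid target.

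\begin{remark}
The bias term is optimal up to its logarithm when $\alpha<1$ and $\sigma=\sigma_0$. The assumptions allow any Huber contamination of size $\min\{\varepsilon,1-\alpha\}$, and this forces an error of order $\varepsilon\sigma$; see \cite{ckmy}.

The bias disappears if the outliers avoid a strip $|y-\beta^Tx|\le\vartheta\sigma_0$, for any fixed $\vartheta>0$, and $\sigma_0$ is known. Take the biweight kernel, $\sigma=\vartheta\sigma_0/8$ and $W=1$. On the window in (P), the conditional score is then $c_0(x)$ times a fixed, strictly unimodal function with a nondegenerate maximum at $\beta^Tx$. Hence Theorem~\ref{thm:main} applies with $\varepsilon=0$, and with a list size depending only on $\alpha$ and $\vartheta$.
\end{remark}

\section{Conclusion}
\label{sec:conc}
We have shown that the small latent bias of the density-power score is compatible with polynomial running time in linear regression. This holds for arbitrary bounded designs, provided that the inlier probability has a fixed positive lower bound and an upper bound on the noise level is known. When the target is singled out by a majority of inliers or by the margin condition \eqref{eq:dom}, the coefficient vector, the noise level and the contamination ratio are all estimated.

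Our estimator is not the minimizer of the empirical score, and we do not claim that this minimizer can be computed. We have made no attempt to optimize the exponent $k$, and we do not know its smallest possible value. Statistical query lower bounds in a related model \cite{dkpps} suggest that it must grow as $\alpha$ decreases. Finding this value, and an algorithm of practical size, are left for future study.

\appendix

\section{Proof of Lemma~\ref{lem:regret}}
\label{app:regret}
A non-negative univariate polynomial of degree at most $2k$ is a sum of squares of polynomials of degree at most $k$. Hence any inequality between polynomials of degree at most $2k$ in $t=b^Tx$ that holds for all real $t$ is preserved by $M\in\mathcal{K}$.

Let $\mu=\mu_{M,x}$, and write $|f|_\mu=\mu(f^2)^{1/2}$ for $f(u)=\sum_{j\le k}f_ju^j$. By the equivalence of norms in finite dimension,
\begin{align*}
\E_Uf'(t+\tau U)^2\le C\tau^{-2}\,\E_Uf(t+\tau U)^2\qquad\text{for all }t.
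\end{align*}
Thus $|f'|_\mu\le C\tau^{-1}|f|_\mu$. Since $M((b^Tx)^{2j})\le j!\,\|x\|^{2j}\tr M$, we also have $|u^j|_\mu\le CR^j$. The expansion of $f^{(j)}$ and the triangle inequality give
\begin{align*}
|f_j|\le C\tau^{-j}|f|_\mu+C\sum_{l>j}|f_l|R^{l-j}.
\end{align*}
Downward induction yields $|f_j|\le C\tau^{-k}R^{k-j}|f|_\mu$, which proves the first assertion. It also gives $|f|_{\mu'}\le C(R/\tau)^k|f|_\mu$ for $\mu'=\mu_{M',x}$ and every $M'\in\mathcal{K}$. Therefore
\begin{align}
\label{eq:cond}
|\mu'(G)|\le C(R/\tau)^{2k}\|G\|_\mu.
\end{align}

Take an optimal decomposition $G_i=G_i^+-G_i^-$. There are positive semidefinite matrices $\Gamma_i^\pm$ with $\mu_{M,x_i}(G_i^\pm)=\tr(\Gamma_i^\pm M)$ on $\mathcal{K}$. Put $\Gamma_i=\Gamma_i^+-\Gamma_i^-$ and $H_i=\eta M_i^{1/2}\Gamma_iM_i^{1/2}$. The Frobenius norm satisfies $\|H_i\|_F\le\eta\|G_i\|_{\mu_i}\le1/2$.

Let $\mathcal{F}_i(M)=\eta\sum_{j\le i}\tr(\Gamma_jM)-\log\det M$. For a positive definite $M\in\mathcal{K}$, put $Y=M_i^{-1/2}MM_i^{-1/2}$. The first-order optimality of $M_i$ gives
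\begin{align}
\label{eq:breg}
\mathcal{F}_{i-1}(M)\ge\mathcal{F}_{i-1}(M_i)+\tr Y-D-\log\det Y.
\end{align}
We have $\tr((I+H_i)Y)-\log\det Y\ge D+\log\det(I+H_i)$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. It follows that
\begin{align*}
\min_{\mathcal{K}}\mathcal{F}_i\ge\min_{\mathcal{K}}\mathcal{F}_{i-1}+\eta\,\mu_i(G_i)-\|H_i\|_F^2.
\end{align*}
Let $M^*$ be the evaluation at $\beta$. Put $\zeta=(\tau/R)^{2k}/(2n)$ and $M^\circ=(1-\zeta)M^*+\zeta M_1\succeq\zeta M_1$. Summing over $i$ and comparing with $\mathcal{F}_n(M^\circ)$, we obtain
\begin{align*}
\sum_i\{\mu_i(G_i)-\tr(\Gamma_iM^\circ)\}\le\eta\sum_i\|G_i\|_{\mu_i}^2+\frac D\eta\log\frac1\zeta.
\end{align*}
By \eqref{eq:cond}, replacing $M^\circ$ with $M^*$ changes the left side by at most $C/\eta$. This proves the lemma. \qed

\medskip
Concerning computation, \eqref{eq:cond} bounds the linear part of \eqref{eq:update} on $\mathcal{K}$ by $Cn(R/\tau)^{2k}$. Standard convex optimization therefore finds, in polynomial time, a point $\widetilde M_i\in\mathcal{K}$ whose objective is within $c_*n^{-2}$ of the minimum. For small $c_*$, \eqref{eq:breg} gives $(1-\frac1{2n})M_i\preceq\widetilde M_i\preceq(1+\frac1{2n})M_i$. If $\mu_i$ and $G_i$ are built from $\widetilde M_i$, then $\mu_i(G_i)$ differs from $\mu_{M_i,x_i}(G_i)$ by at most $\|G_i\|_{\mu_i}/n$, and the two norms of $G_i$ differ by a factor of at most two. Only the constants in the theorems are affected.

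\section{Proofs of Lemmas~\ref{lem:spread} and \ref{lem:nodes}}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Set
\begin{align*}
J=\lceil3/\alpha\rceil,\quad\theta=\frac1{32\sqrt J},\quad H=\lceil2/\theta^2\rceil,\quad N_0=2H^{3J},\quad W_0=\frac{W+1}{\theta}.
\end{align*}
Let $S_0$ consist of $N_0$ nodes with mutual distances greater than $W_0$. Split the convex hull of $S_{j-1}$ into $H$ equal intervals, and let $S_j$ be the part of $S_{j-1}$ in the most populated one. Then $|S_{3J}|\ge2$. Fix $o\in S_{3J}$. Let $\bar z_j$ be a point of $S_j$ farthest from $o$, and put $\varrho_j=|\bar z_j-o|$. The number $\varrho_j$ lies between half the diameter of $S_j$ and its diameter. Hence $\varrho_{j+1}\le\theta^2\varrho_j$, and also $\theta\varrho_{3J}>W+1$.

For $l=1,\ldots,J$, define
\begin{align*}
I_l=\Big\{y:\ \theta\varrho_{3l}<|y-o|\le\frac{\varrho_{3l-2}}{\theta}\Big\},\qquad
I_l^\circ=\Big\{u:\ 2\theta\varrho_{3l}<|u-o|\le\frac{\varrho_{3l-2}}{2\theta}\Big\}.
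\end{align*}
The sets $I_l$ are disjoint, and $I_l$ contains every point within distance $W+1$ of a point of $I_l^\circ$.

Write $(z,z',z'')=(\bar z_{3l-2},\bar z_{3l-1},\bar z_{3l})$. Let $\bar f_l$ be the polynomial $e_j$ belonging to the node $z'$, and put
\begin{align*}
T_l(u)=\frac{(u-o)(z'-z)(z'-z'')}{(z'-o)(u-z)(u-z'')}.
\end{align*}
Since $\bar f_l$ vanishes at $z$ and $z''$, the product $\bar f_lT_l$ is a polynomial of degree less than $k$. Since $T_l(z')=1$, we have $|\bar f_lT_l|_\mu\ge1$. Let $f_l=\bar f_lT_l/|\bar f_lT_l|_\mu$.

The inequalities $|z'-z|\le2\varrho_{3l-2}$ and $|z'-z''|\le2|z'-o|$ give
\begin{align*}
|T_l(u)|\le\frac{4\varrho_{3l-2}\,|u-o|}{|u-z|\,|u-z''|}.
\end{align*}
If $|u-o|\le2\theta\varrho_{3l}$, the denominator is at least $\varrho_{3l-2}\varrho_{3l}/4$. If $|u-o|>\varrho_{3l-2}/(2\theta)$, it is at least $|u-o|^2/4$. In both cases $|T_l(u)|\le32\theta$. Thus $f_l^2\le\bar f_l^2/J$ outside $I_l^\circ$.

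Now define
\begin{align*}
G=\sum_{l=1}^J\Big\{(\alpha-\mathbf{1}[y\in I_l])\,f_l^2-\frac1J\bar f_l^2\Big\}.
\end{align*}
Then $\mu(G)\ge J\alpha-2\ge1$ and $\|G\|_\mu\le J+1$. Let $|u-\beta^Tx|\le1$. If $u\notin I_l^\circ$, the $l$-th term is non-positive at $u$. If $u\in I_l^\circ$, then (S) gives $\Pr(y\in I_l)\ge\alpha$, so that its expectation is non-positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nodes}]
\emph{Part 1.} The distances $|z_j-t|$ are covered by $N$ intervals of length $h/4$. Cover those exceeding $h$ greedily from the top. This gives intervals $[\varrho_l-h/4,\varrho_l]$ with $h<\varrho_1<\cdots<\varrho_{N'}$ and $N'\le N$. Put $n_l=\nu3^{l-1}$ and
\begin{align*}
Q_t(u)=\prod_{l=1}^{N'}\Big(1-\frac{(u-t)^2}{\varrho_l^2}\Big)^{n_l}.
\end{align*}
The degree is at most $\nu3^N$. If $|z-t|\le h$, all factors lie in $[0,1]$. Suppose that $|z-t|$ lies in the $l$-th interval. The factors with index above $l$ lie in $[0,1]$. The $l$-th base lies in $[0,h/(2\varrho_l)]$, and each earlier base has absolute value at most $(\varrho_l/h)^2$. Since $2\sum_{j<l}n_j=n_l-\nu$,
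\begin{align*}
|Q_t(z)|\le\Big(\frac{\varrho_l}{h}\Big)^{n_l-\nu}\Big(\frac{h}{2\varrho_l}\Big)^{n_l}\le\Big(\frac{h}{2|z-t|}\Big)^\nu.
\end{align*}

\emph{Part 2.} Let $z=z_j$, let $l$ be as in \eqref{eq:sharp}, and take $\bar f_z=e_l$. Suppose first that $|z_l-z_j|\le h$. The function $e_l(u)(z_l-z_j)/(u-z_j)$ is a polynomial that agrees with $e_l$ at $z_l$, so its $|\cdot|_\mu$-norm is at least one. Let $f_z$ be its normalization. In the second case of \eqref{eq:sharp}, take $f_z=e_j$. For $u\ne z_j$,
\begin{align*}
|e_j(u)|=\frac{\chi_l}{\chi_j}\,\frac{|u-z_l|}{|u-z_j|}\,|e_l(u)|\le\frac{\chi_l}{\chi_j}\,\frac{1+|z_l-z_j|}{\min\{1,|u-z_j|\}}\,|e_l(u)|.
\end{align*}
In both cases the required inequality follows.

\emph{Part 3.} Let $z_j$ be a node that is not sharp. For $l\ne j$ we have $|z_l-z_j|>h$ and
\begin{align*}
\sqrt{\lambda_j}\,|e_l'(z_j)|=\frac{\chi_j}{\chi_l\,|z_l-z_j|}\le\frac{1+|z_l-z_j|}{h\,|z_l-z_j|}\le\frac2{h^2}.
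\end{align*}
Expansion in the basis $(e_l)$ and the Cauchy--Schwarz inequality give
\begin{align}
\label{eq:bern}
\lambda_jf'(z_j)^2\le4kh^{-4}\mu(f^2)\qquad\text{if }\deg f\le k\text{ and }f(z_j)=0.
\end{align}
Let $\nu=\lfloor(k-r-1)/3^N\rfloor$, and take $k$ so large that $\nu\ge r+K+1$. With $A'=\{a\in A:|a-z_j|\ge h/2\}$, put
\begin{align*}
f(u)=(u-z_j)\,Q_{z_j}(u)\prod_{a\in A'}\frac{u-a}{z_j-a}.
\end{align*}
Then $\deg f\le k$, $f(z_j)=0$ and $f'(z_j)=1$.

Write $\omega_l=\dist(z_l,A)$. Fix $l\ne j$ and let $\varrho=|z_l-z_j|>h$. At $u=z_l$, each factor of the product over $A'$ has absolute value at most $3\varrho/h$. If $\omega_l<h/2$, a point of $A$ nearest to $z_l$ belongs to $A'$, and its factor is at most $2\omega_l/h$. In every case, the product is therefore at most $(3\varrho/h)^r(2/h)\min\{\omega_l,1\}$ in absolute value. Moreover, $1+\omega_j\le(2\varrho/h)(1+\omega_l)$. By Part 1,
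\begin{align*}
(1+\omega_j)^K|f(z_l)|\le C\,2^{-\nu}\min\{\omega_l,1\}(1+\omega_l)^K,
\end{align*}
where $C$ depends only on $r$ and $K$.

Let $X$ be the sum of $\lambda_j(1+\omega_j)^{2K}$ over the nodes that are not sharp. Let $V$ be the sum of $\lambda_l\omega_l^2$ over the sharp nodes, for which $\omega_l\le1$. Inserting the last bound into \eqref{eq:bern} and summing over $j$, we obtain
\begin{align*}
X\le Ck^2h^{-4}4^{-\nu}(V+X).
\end{align*}
The coefficient tends to zero as $k\to\infty$. Once it is at most $\delta/2$, we have $X\le\delta V$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:round} and Theorems~\ref{thm:main} and \ref{thm:clean}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The analysis of Case 4 below produces an integer $K$ and a number $\delta\in(0,1]$ that depend only on $r$, $\kappa$ and $B$. Given $\delta$, set
\begin{align*}
g=\min\Big\{\frac{\kappa\delta^2}{8},\frac{(r+1)\alpha-1}{2}\Big\}>0,\quad\delta'=\frac gB,\quad\varepsilon_0=\frac{\delta'}{4},\quad h=\delta'\sqrt{\frac{g}{8(r+1)}}.
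\end{align*}
Define $N$ by \eqref{eq:N}. Finally, choose $k$ at least $N$, at least $k_0(N,h,r,K,\delta)$, and at least the degrees of the polynomials used in Case 4. As $k+1>N$, sharp nodes exist whenever the nodes are not spread.

Let $m$ be the conditional score and $t_*$ the peak in (P), so that $|u-t_*|\le\varepsilon+\tau\le\delta'/2$. Case 1 is Lemma~\ref{lem:spread}.

\medskip\noindent
\emph{Cases 2 and 3.} Let $Z$ be the set of the two, or the $r+1$, sharp nodes in question. We first find functions $\psi_z$, $z\in Z$, such that
\begin{align}
\label{eq:tests}
|\psi_z|\le2,\qquad\sum_{z\in Z}\psi_z(y)\ge2g,\qquad\E_y\psi_z(y)\le0\ \text{ if }|u-z|\le\delta'/2.
\end{align}
In Case 2, let $z'$ be the other point of $Z$, and put $\psi_z(y)=\rho(y-z')-\rho(y-z)+g$. If $|u-z|\le\delta'/2$, then $|z-t_*|\le\delta'$ and $\delta/2\le|z'-t_*|\le\Omega+1$. Hence $m(z)\ge m(t_*)-g$, while \eqref{eq:peak} gives $m(z')\le m(t_*)-2g$. This proves \eqref{eq:tests}.

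In Case 3, put $\psi_z(y)=\alpha-\mathbf{1}[|y-z|\le W+2]$. The intervals are disjoint, so the sum is at least $(r+1)\alpha-1\ge2g$. The last property in \eqref{eq:tests} follows from (S).

With the polynomials of Lemma~\ref{lem:nodes}(2), define
\begin{align*}
G=\sum_{z\in Z}\Big\{\psi_z(y)f_z^2-\frac{8h^2}{\delta'^2}\bar f_z^2\Big\}.
\end{align*}
Then $\mu(G)\ge2g-g=g$ and $\|G\|_\mu\le2r+3$. If $|u-z|>\delta'/2$, the term of $z$ is non-positive at $u$ by Lemma~\ref{lem:nodes}(2). Otherwise its expectation is non-positive by \eqref{eq:tests}. This proves all assertions for corrective rounds.

\medskip\noindent
\emph{Case 4.} The set $A$ has at most $r$ points, with mutual distances at least one. For $t\in\Rbb$, let $a(t)$ be a nearest point of $A$, and let $\omega=\omega(t)=|t-a(t)|$. We write $O_*(\omega^j)$ for a quantity bounded, for all $t$, by $C\omega^j(1+\omega)^{C}$, where $C$ depends only on $r$, $\kappa$ and $B$.

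Fix $a\in A$. Order the other points as $a_1,a_2,\ldots$ so that the distances $\varrho_l=|a_l-a|$ are non-decreasing. Put
\begin{align*}
\pi_a(t)=\prod_l\Big(\frac{t-a_l}{a-a_l}\Big)^{n_l},\qquad n_l=2^{l+1}=4+\sum_{j<l}n_j.
\end{align*}
If $a(t)=a$, then $\pi_a=1+O_*(\omega)$. In this case every base has absolute value at least $1/2$, so that $|\pi_a|\ge c_*$. If $a(t)=a_l$, the $l$-th base has absolute value $\omega/\varrho_l$. The later bases are at most $C(1+\omega)$. The earlier bases, and also $1+|t-a|$, are at most $C\varrho_l(1+\omega)$. The total power of $\varrho_l$ is thus $-3$, and
\begin{align*}
(1+|t-a|)\,\pi_a(t)=O_*(\omega^4)\qquad\text{if }a(t)\ne a.
\end{align*}
Define $E_a=(t-a)\pi_a$, $F_a=E_a(2-\pi_a)$ and $\Psi=\sum_aF_a^2$. Since $\pi_a(2-\pi_a)=1-(1-\pi_a)^2$,
\begin{align}
\label{eq:F}
F_a(t)=\mathbf{1}[a(t)=a]\,(t-a)+O_*(\omega^3),\qquad\Psi(t)=\omega^2+O_*(\omega^4).
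\end{align}
Also $E_a=O_*(\omega)$ and $\max_a|E_a|\ge c_*\omega$. Therefore any prescribed bound of type $O_*(\omega^4)$ is dominated by the non-negative polynomial
\begin{align*}
\Phi=C_1\sum_aE_a^4(1+E_a^2)^{C_2}
\end{align*}
for suitable integers $C_1,C_2$, and $\Phi$ is itself $O_*(\omega^4)$. We take
\begin{align*}
G=\sum_{a\in A}\rho'(y-a)F_a+\frac\kappa4\Psi-\Phi.
\end{align*}

We first bound $\E_yG(u)$. By (P), $m'(t_*)=0$ and $m''(t_*)\le-2\kappa$. Hence $|m'(u)|\le B|u-t_*|$ and $m''(u)\le-\kappa$. Taylor's formula gives, for every real $a$,
\begin{align}
\label{eq:taylor}
m'(a)(u-a)\ge\kappa(u-a)^2-B|u-t_*|\,|u-a|-\frac B2|u-a|^3.
\end{align}
Since $\E_y\rho'(y-a)=-m'(a)$, we obtain from \eqref{eq:F}, with $\omega=\omega(u)$,
\begin{align*}
\E_yG(u)&\le-\tfrac{3\kappa}4\omega^2+B(\varepsilon+\tau)\omega+O_*(\omega^3)-\Phi(u)\\
&\le-\tfrac\kappa4\omega^2+\frac{B^2(\varepsilon+\tau)^2}{\kappa}+O_*(\omega^4)-\Phi(u).
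\end{align*}
The second line uses the arithmetic-geometric mean inequality twice. We choose $\Phi$ to dominate the term $O_*(\omega^4)$, and the required bound follows.

It remains to evaluate $G$ under $\mu$. Choose $K$ such that $|F_a|$, $\Psi$ and $\Phi$ are at most $C(1+\omega)^K$. Let $V=\sum_{z_j\,\mathrm{sharp}}\lambda_j\omega(z_j)^2\le1$. By Lemma~\ref{lem:nodes}(3), the nodes that are not sharp contribute at most $C\delta V$ in absolute value to $\mu(F_a)$, $\mu(\Psi)$ and $\mu(\Phi)$. At a sharp node, $\omega\le\delta$, and the nearest point of $A$ is the mean of its group. The linear terms in \eqref{eq:F} therefore cancel within each group. Thus
\begin{align*}
|\mu(F_a)|+|\mu(\Psi)-V|+\mu(\Phi)\le C\delta V.
\end{align*}
Here $C$ and $K$ depend only on $r$, $\kappa$ and $B$. We now fix $\delta$ so small that $\mu(G)\ge\kappa V/8$ for every $y$.

The identity $F=\{(c+F)^2-(c-F)^2\}/(4c)$, with $c=|F|_\mu$, shows that $\|F_a\|_\mu\le|F_a|_\mu\le\mu(\Psi)^{1/2}$. Hence $\|G\|_\mu\le C\sqrt V$, and $\mu(G)\ge c_*\|G\|_\mu^2$.
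\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\varepsilon>\varepsilon_0$, both bounds are trivial for $C\ge\varepsilon_0^{-2}$. Suppose $\varepsilon\le\varepsilon_0$. Take $\tau=\varepsilon_0/n$ and $\eta=\min\{c_*/2,1/(2C)\}$, with the constants of Lemma~\ref{lem:round}. Then $\eta\|G_i\|_{\mu_i}^2\le\mu_i(G_i)/2$, and Lemma~\ref{lem:regret} gives
\begin{align*}
\sum_i\big\{\tfrac12\mu_i(G_i)-\E_UG_i(\beta^Tx_i+\tau U)\big\}\le Cn\Delta_n.
\end{align*}
Let $\mathcal{P}$ be the set of predictive rounds. The functional $\mu_i$, the type of round $i$ and the set $A_i$ are determined by $x_i$ and the past. We may therefore take conditional expectations term by term and apply Lemma~\ref{lem:round}. Since $\mu_i(G_i)\ge0$ and $\dist(u,A_i)^2\ge\frac12\dist(\beta^Tx_i,A_i)^2-\tau^2$ for $|u-\beta^Tx_i|\le\tau$, we obtain
\begin{align}
\label{eq:master}
\E\Big[\,n-|\mathcal{P}|+\sum_{i\in\mathcal{P}}\dist(\beta^Tx_i,A_i)^2\Big]\le Cn(\Delta_n+\varepsilon^2).
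\end{align}
This implies \eqref{eq:list}.

If $\alpha>1/2$, then $r=1$. If (G) is assumed, then $\Omega=\infty$. In both cases $A_i=\{a_i\}$. Let $\widehat\beta$ minimize $\sum_{i\in\mathcal{P}}(a_i-b^Tx_i)^2$ over $b\in\Rbb^d$. An orthogonal projection is a contraction, and so
\begin{align*}
\sum_{i\in\mathcal{P}}((\widehat\beta-\beta)^Tx_i)^2\le\sum_{i\in\mathcal{P}}(a_i-\beta^Tx_i)^2.
\end{align*}
Now \eqref{eq:vector} follows from \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clean}]
Compute $\widehat\beta$ from the first half of the sample. By the Paley--Zygmund inequality, there are $c_1,c_2>0$, depending on $L$, with $\Pr(|b^Tx|\ge c_1)\ge2c_2$ for all unit $b$. These events form a class of VC dimension $O(d)$. For $n\ge Cd$, with probability at least $0.999$, each of them contains a fraction $c_2$ of the first half. The average loss in \eqref{eq:vector} is then at least $c_2\min\{c_1^2\|\widehat\beta-\beta\|^2,1\}$. Put $r_0=\kappa/(2BL)$. By Markov's inequality, $\|\widehat\beta-\beta\|\le r_0$ with probability at least $0.995$ if $\Delta_n$ and $\varepsilon$ are small enough. We condition on such a first half.

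Let $\mathcal{B}$ be the ball of radius $r_0$ around $\widehat\beta$, and let $b\in\mathcal{B}$. Apply \eqref{eq:taylor} with $u=\beta^Tx$ and $a=b^Tx$. With $v=u-a$, its right side is at least $\kappa v^2/2-B^2\varepsilon^2/\kappa-B^2v^4/(4\kappa)$. Since $\|\beta-b\|\le2r_0$,
\begin{align*}
\E\big[-\rho'(y-b^Tx)\,(\beta-b)^Tx\big]\ge\frac{\kappa}{4L}\|\beta-b\|^2-\frac{B^2\varepsilon^2}{\kappa}.
\end{align*}
Index the second half by $j=1,2,\ldots$, and start from $b_1=\widehat\beta$. Let $b_{j+1}$ be the projection onto $\mathcal{B}$ of
\begin{align*}
b_j-\frac{4L}{\kappa(j+1)}\,\rho'(y_j-b_j^Tx_j)\,x_j.
\end{align*}
As $\beta\in\mathcal{B}$ and $\E\|x\|^2\le\sqrt L\,d$, the errors $\mathcal{E}_j=\E\|b_j-\beta\|^2$ satisfy
\begin{align*}
\mathcal{E}_{j+1}\le\frac{j-1}{j+1}\,\mathcal{E}_j+\frac{C\varepsilon^2}{j+1}+\frac{Cd}{(j+1)^2}.
\end{align*}
Multiplying by $j(j+1)$ and summing gives $\mathcal{E}_{j+1}\le C(\varepsilon^2+d/j)$. Let $\widetilde\beta$ be the last iterate, and apply Markov's inequality.
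\end{proof}

\section{Proof of Theorem~\ref{thm:score}}
Let $\Lambda(t)=\min\{\mu(f^2)\mid\deg f\le k,\ f(t)=1\}\le1$ be the Christoffel function. We use the polynomials behind the Chebyshev--Markov--Stieltjes inequalities \cite[Sec.~2.5]{akhiezer}. For all but finitely many $t$, there are polynomials $H_t^\pm$ of degree at most $2k$ such that
\begin{align*}
H_t^-(u)\le\mathbf{1}[u<t]\le\mathbf{1}[u\le t]\le H_t^+(u)\quad(u\in\Rbb),\qquad\mu(H_t^+-H_t^-)=\Lambda(t).
\end{align*}
They are obtained by Hermite interpolation on the quadrature formula that has $t$ as a node.

Set $\tau=\xi/(4B)$ and $h=\xi/(16B)$. Choose $\nu$ with $4^{-\nu}\le\xi/8$, and let $k=\nu3^N$ with $N$ from \eqref{eq:N}. In each round, predict $a=z_j$ with probability $\lambda_j$.

If the nodes are spread, take $G$ from Lemma~\ref{lem:spread}. The conditional expectation of $\mu(G)-\E_UG(\beta^Tx+\tau U)$ is then at least one. This is at least $\rho(y-\beta^Tx)-\rho(y-a)$.

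Otherwise, draw $T>0$ independently with density $-\rho'\le B$, so that $\rho(t)=\Pr(T\ge|t|)$. Put $H=H_{y+T}^+-H_{y-T}^-$ and $G=-H$. Then $H(u)\ge\mathbf{1}[|y-u|\le T]$ for all $u$, and
\begin{align*}
\|G\|_\mu\le\mu(H)\le\sum_j\lambda_j\mathbf{1}[|y-z_j|\le T]+\Lambda(y+T)+\Lambda(y-T)\le3.
\end{align*}
Lemma~\ref{lem:nodes}(1) gives $\Lambda(t)\le\mu(Q_t^2)\le\sum_j\lambda_j\mathbf{1}[|z_j-t|\le h]+4^{-\nu}$. Hence
\begin{align*}
\E_T\Lambda(y\pm T)\le2Bh+4^{-\nu}\le\xi/4.
\end{align*}
Also $\E_T\E_UH(\beta^Tx+\tau U)\ge\rho(y-\beta^Tx)-B\tau$. Together,
\begin{align*}
\E_T\big[\mu(G)-\E_UG(\beta^Tx+\tau U)\big]\ge\rho(y-\beta^Tx)-\sum_j\lambda_j\rho(y-z_j)-\frac{3\xi}{4}.
\end{align*}
In all rounds $\|G\|_\mu\le C_1$ for a constant $C_1\ge3$. Apply Lemma~\ref{lem:regret} with $\eta=\xi/(4C_1^2)$ and take expectations. The algorithm does not depend on $\beta$, so the bound holds for every $\beta$ in the statement. \qed

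\section{Proof of Theorem~\ref{thm:contam}}
All losses in the theorem are bounded, except that of Theorem~\ref{thm:clean}, where smallness is assumed. We may therefore suppose that $\varepsilon$ is below any fixed constant.

Let $r=\lfloor1/\alpha\rfloor$. Choose $W\ge1$ such that $\alpha'=\alpha\int_{-W}^W\phi>1/(r+1)$. Since $\sigma_0\le\sigma=1$, condition (S) holds with $\alpha'$, and $\lfloor1/\alpha'\rfloor=r$. In particular, $\alpha'>1/2$ if $\alpha>1/2$.

Fix $x$, and translate $y$ so that $\beta^Tx=0$. The conditional score is
\begin{align*}
m(t)=m_0(t)+\varepsilon_x(t),\qquad m_0(t)=c_0(x)\varpi\exp(-\gamma\varpi^2t^2/2),
\end{align*}
where $(1+\gamma)^{-1/2}\le\varpi\le1$. There are $\vartheta\in(0,1)$ and $\kappa_1>0$, depending on $\alpha$ and $\gamma$, such that $m_0''\le-2\kappa_1$ on $[-\vartheta,\vartheta]$, and $m_0(t)\le m_0(0)-2\kappa_1$ for $|t|\ge\vartheta$.

Fix a constant $T\ge2W+6$. For $|t|\le T$ and $j\le2$, we have $|\rho^{(j)}(y-t)|\le C\rho(y)^{1/2}$. The Cauchy--Schwarz inequality gives $|\varepsilon_x^{(j)}(t)|\le C\sqrt\varepsilon$. Thus, for small $\varepsilon$, we have $m''\le-\kappa_1$ on $[-\vartheta,\vartheta]$, and $m(t)\le m(0)-\kappa_1$ for $\vartheta\le|t|\le T$. The maximizer $t_*$ of $m$ on $[-T,T]$ therefore lies in $(-\vartheta,\vartheta)$. It satisfies \eqref{eq:peak} on $[-T,T]$ with $\kappa=\kappa_1/2$, and $|t_*|\le|m'(0)|/\kappa_1$. Splitting the following integral at the points where $\rho(y)=\varepsilon$ gives
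\begin{align}
\label{eq:slope}
|m'(0)|\le(1-c_0(x))\int\gamma|y|\,\rho(y)\,w(y|x)\,dy\le C\bar\varepsilon.
\end{align}
Hence (P) holds with $C\bar\varepsilon$ in place of $\varepsilon$, and Theorem~\ref{thm:main} gives the first statement.

Under \eqref{eq:dom}, take $T$ so large that $m_0(t)\le\kappa_0/2$ for $|t|>T$. For such $t$, we have $m(t)\le m_0(0)-\kappa_0/2\le m(t_*)-\kappa_0/2$. Thus (G) holds with $\kappa=\min\{\kappa_0,\kappa_1\}/2$. Under either assumption of the second statement, \eqref{eq:vector} and Theorem~\ref{thm:clean} therefore apply, and $A_i=\{a_i\}$.

For $j=1,2$, put $Y_j=\frac1n\sum_i\rho(y_i-a_i)^j$. The function $t\mapsto\E_i\rho(y_i-t)^j$ is bounded and has a bounded second derivative. At $t=\beta^Tx_i$, its value is within $\varepsilon$ of $c_0(x_i)(1+j\gamma\sigma_0^2)^{-1/2}$. Its derivative there is $O(\bar\varepsilon)$, by the integral bound in \eqref{eq:slope}. Since $a_i$ is determined before $y_i$ and $\bar\varepsilon^2\le\varepsilon$,
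\begin{align*}
\Big|\E_i\rho(y_i-a_i)^j-\frac{c_0(x_i)}{\sqrt{1+j\gamma\sigma_0^2}}\Big|\le C\big(\varepsilon+\min\{(a_i-\beta^Tx_i)^2,1\}\big).
\end{align*}
The centered summands of $Y_j$ are bounded martingale differences. By \eqref{eq:list},
\begin{align*}
\E\Big|Y_j-\frac{\bar c}{\sqrt{1+j\gamma\sigma_0^2}}\Big|\le C\Big(\frac1{\sqrt n}+\Delta_n+\varepsilon\Big).
\end{align*}
Consider the map $(c,v)\mapsto(u_1,u_2)$ on $[\alpha,1]\times[0,1]$, where $u_j=c(1+j\gamma v)^{-1/2}$. It has a Lipschitz inverse, given by $c^{-2}=2u_1^{-2}-u_2^{-2}$ and $\gamma v=c^2(u_2^{-2}-u_1^{-2})$. Let $(\widehat c,\widehat\sigma^2)$ be the point of a grid of mesh $1/n$ in this rectangle whose image is closest to $(Y_1,Y_2)$. The last assertion follows. \qed

\end{document}
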